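# Optimal Forgetting for Model-free Learning of the Kalman Filter: Exact Regret and Hyperbolic Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of an unknown linear Gaussian system that may have Jordan blocks on the unit circle. Qian and Zheng proposed discounting the lags of an autoregressive predictor by a forgetting factor. They gave an $O(\log^3N)$ regret bound against the Kalman filter and observed $\log^2N$ growth in simulations. We determine both the exact regret of forgetting and the best regret of any method. If the poles of the Kalman filter lie in a compact subset $K$ of the open unit disc, the minimax regret over systems of all state dimensions is

$$\Big(\frac{m\operatorname{tr}\bar R}{4\log(1/\tau(K))}+o(1)\Big)\log^2N .$$

Here $m$ is the number of outputs, $\bar R$ is the innovation covariance, and $\tau(K)$ is the hyperbolic capacity of $K$. One parameter-free algorithm with polylogarithmic amortized cost attains this value for every $K$. The same constant is the limit of all fixed forgetting schemes, already for filters with two poles, and $\tau(K)$ is the critical forgetting factor. The main tool is a two-sided regret formula for regularized least squares with an $O(\log N)$ remainder.

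## 1 Introduction

Predicting the next output of a noisy linear system is a basic task in control, tracking and time series analysis. Given the model, the Kalman filter solves it optimally [2]. Without the model, the predictor must be learned from the outputs. The cost of learning is the *regret*, the excess squared error over the Kalman filter in $N$ steps.

*Indirect* methods fit a parametric model, and they can reach regret of order $\log N$ for ARMAX models of known order [3]. *Direct* methods regress the output on features of the past. They are convex and need no state dimension. Their first guarantees were sublinear [4, 5], and polylogarithmic bounds followed [6, 7, 8, 1, 9]. Pai and Zheng [10] recently obtained $O(\log^2N)$ for bounded adversarial noise, given model knowledge or a real spectrum. Table 1 compares these upper bounds.

**Table 1: Regret of direct prediction methods**

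| Work | Regret | Unit-circle modes | Matching lower bound |
|---|---|---|---|
| Rashidinejad et al. [7] | $O(\log^{11}N)$ | yes | no |
| Tsiamis and Pappas [6] | $O(\log^6N)$ | yes | no |
| Ye et al. [9] | $O(\log^4N)$ | no | no |
| Qian and Zheng [1] | $O(\log^3N)$ | yes | no |
| Pai and Zheng [10] (bounded noise) | $O(\log^2N)$ | real or known | no |
| This paper | $\log^2N$, exact constant | yes | yes |

The coefficients of the Kalman filter decay exponentially with the lag. The `OPF` algorithm of Qian and Zheng [1] exploits this by multiplying lag $j$ by $\gamma^j$. Their experiments suggest that the regret grows as $\log^2N$ and that forgetting lowers the constant but not the order. They propose matrix-valued and adaptive forgetting as next steps. This leaves a basic question open: which inductive bias is best, and how much can it save?

We answer this question in two parts.

- **Algorithms.** We apply forgetting along a chain of all-pass filters in place of unit delays, and we select the chain and the factor online. The resulting algorithm, `AOPF`, has no parameters. It attains the minimax constant for all pole sets at once, uniformly in the state dimension.
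- **Guarantees.** We prove matching lower bounds, both for arbitrary predictors and for fixed forgetting schemes. We also find the exact regret of `OPF`. It is an explicit multiple of $\log^2N$ when $\gamma$ exceeds the largest pole modulus, and an explicit power of $N$ when $\gamma$ is smaller.

The closest statistical results are the following. Wei [11] related accumulated prediction error to a log-determinant for autoregressions of fixed order, including unit roots. For stationary autoregressions with exponentially decaying coefficients, Goldenshluger and Zeevi [12] found the minimax order of estimation, and Ing [13] studied accumulated prediction errors. Aggarwal [14] found the exact $\log^2N$ constant for logistic prediction from independent exogenous inputs under a known exponential envelope. That result is the analogue of our case where $K$ is a known disc. Our regressors are endogenous and may grow polynomially, and $K$ is general and unknown.

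Capacity is known to govern the widths and entropy of classes of analytic functions [15, 16]. All-pass bases are classical in system identification [17], and decaying priors on them were proposed in [18]. Our contribution is the regret theory, not these constructions.

Section 2 formulates the problem and Section 3 presents the algorithms. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Preliminaries and Problem Formulation

### 2.1 The Kalman Filter

Consider

$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge1, \tag{1}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and independent noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. Every system in this paper satisfies the following assumption.

**Assumption 1.** We have $Q,R\succ0$, the pair $(A,C)$ is detectable, and $A$ has spectral radius at most one. The state $x_1\sim\mathcal N(0,P)$ is independent of the noises, where $P$ is the stabilizing solution of the filtering Riccati equation.

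As in [6], this initialization makes the Kalman filter time invariant. Put $\bar R=CPC^{\mathsf T}+R$, $L=APC^{\mathsf T}\bar R^{-1}$ and $F=A-LC$. The matrix $F$ is stable. With $y_k=0$ for $k\le0$, the Kalman prediction is

$$\hat y_k=GZ_k,\qquad G=[G_0,G_1,\dots],\quad G_j=CF^jL,\qquad Z_k=[y_{k-1}^{\mathsf T},y_{k-2}^{\mathsf T},\dots]^{\mathsf T}. \tag{2}$$

The innovation $e_k=y_k-\hat y_k$ has law $\mathcal N(0,\bar R)$ and is independent of $y_1,\dots,y_{k-1}$. The *filter poles* are the poles of $C(\zeta I-F)^{-1}L$. We write $\rho<1$ for their largest modulus.

### 2.2 Model-free Prediction and Regret

A predictor computes $\tilde y_k$ from $y_1,\dots,y_{k-1}$. Its regret is

$$\mathcal R_N=\sum_{k=1}^N\|y_k-\tilde y_k\|^2-\sum_{k=1}^N\|y_k-\hat y_k\|^2 .$$

Call a system *$(M,\theta)$-regular*, where $M\ge1$ and $0<\theta<1$, if

$$\|G_j\|\le M\theta^j\ \text{ for all }j,\qquad M^{-1}I\preceq R\preceq\bar R\preceq MI .$$

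Every system is regular for some $(M,\theta)$.

Let $K$ be a nonempty compact subset of the open unit disc, symmetric about the real axis. Let $\mathcal S(K,M,\bar R)$ contain all systems, of any state dimension, that have innovation covariance $\bar R$, satisfy $R\succeq\bar R/M$, and admit a finite expansion

$$G_j=\sum_qU_q\,a_q^{\,j},\qquad a_q\in K,\qquad\sum_q\|U_q\|\le M . \tag{3}$$

The last condition is an atomic norm bound, as in [19]. It holds for some $M$ whenever $F$ is diagonalizable with spectrum in $K$. All members of the class are regular with common constants. Note that $K$ constrains only the filter: $A$ may have Jordan blocks anywhere on the unit circle.

### 2.3 Hyperbolic Capacity

A Blaschke product of degree $d\ge1$ is an all-pass filter

$$B(z)=\prod_{i=1}^d\frac{z-a_i}{1-\bar a_iz},\qquad|a_i|<1 .$$

When a power series acts on a signal, $z$ denotes the unit delay. With $\|B\|_K=\max_K|B|$, the *hyperbolic capacity* of a compact set $K$ is

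$$\tau(K)=\inf_B\|B\|_K^{1/\deg B}\in[0,1). \tag{4}$$

A classical theorem [20, Chapter III] gives the equivalent description

$$\log\frac1{\tau(K)}=\min_\mu\iint\log\Big|\frac{1-\bar ab}{a-b}\Big|\,d\mu(a)\,d\mu(b), \tag{5}$$

where $\mu$ ranges over probability measures on $K$. Our regret constants are values of

$$\alpha(\gamma)=\frac{m\operatorname{tr}\bar R}{4\log(1/\gamma)},\qquad\alpha(0)=0 .$$

## 3 Online Prediction with Optimal Forgetting

### 3.1 Forgetting Profiles as Inductive Bias

Given a real bounded operator $W$ on $\ell^2$, form the features $\phi_k=WZ_k$ and predict

$$\tilde y_k=\Theta_{k-1}\phi_k,\qquad\Theta_k=\arg\min_\Theta\Big\{\sum_{t\le k}\|y_t-\Theta\phi_t\|^2+\|\Theta\|_F^2\Big\}. \tag{6}$$

The prediction depends on $W$ only through $\Pi=W^{\mathsf T}W$. We call $\Pi$ a *forgetting profile* if its $m\times m$ diagonal blocks satisfy $\|\Pi_{jj}\|\le M\theta^{2j}$ for some $M$ and some $\theta<1$. We then also call it $(M,\theta)$-regular.

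The profile of `OPF` is $\lambda^{-1}\operatorname{diag}(\gamma^{2j})\otimes I_m$. The definition also covers the matrix forgetting factors suggested in [1], when they are stable, and the usual exponentially decaying kernels of regularized system identification [21].

In practice one keeps a window $Z_{k,p}$ consisting of the first $p$ blocks of $Z_k$. Let $\Pi_p$ be the leading $mp\times mp$ block of $\Pi$, and put $\Gamma_{k,p}=\sum_{t\le k}Z_{t,p}Z_{t,p}^{\mathsf T}$. The prediction becomes

$$\Big(\sum_{t<k}y_tZ_{t,p}^{\mathsf T}\Big)\Pi_p\,(I+\Gamma_{k-1,p}\Pi_p)^{-1}Z_{k,p}. \tag{7}$$

By Lemma 4, any window $p\ge\beta_0\log k$ changes the regret by $O(1)$, for a suitable constant $\beta_0$.

### 3.2 Forgetting along an All-pass Chain

Let $B$ be a Blaschke product of degree $d$ with real coefficients. Choose a real orthonormal basis $\psi_1,\dots,\psi_d$ of $H^2\ominus BH^2$. These are rational functions with the denominator of $B$, and $\{B^l\psi_i:l\ge0,\ i\le d\}$ is an orthonormal basis of $H^2$ [17]. For $0<\gamma<1$, let $\Pi^{B,\gamma}$ be the profile of the features

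$$\gamma^{dl}\,\big(B(z)^l\psi_i(z)\,y\big)_{k-1},\qquad l\ge0,\quad1\le i\le d. \tag{8}$$

Its blocks can be read from the generating function

$$\sum_{i,j\ge0}\Pi^{B,\gamma}_{ij}z^iw^j=\frac{1-B(z)B(w)}{(1-zw)\,(1-\gamma^{2d}B(z)B(w))}\,I_m .$$

The choice $B(z)=z$ gives `OPF`. If the filter poles lie in $K$, the coefficients of $G$ along the chain decay like $\|B\|_K^l$. The factor $\gamma$ can therefore be lowered toward $\|B\|_K^{1/d}$, which explains the role of (4).

### 3.3 Adaptive Forgetting

List all pairs $(B_i,\gamma_i)$, $i\ge1$, in which $\gamma_i\in(0,1)$ is rational and $B_i$ is a real Blaschke product whose zeros have rational real and imaginary parts. Order the list so that $\deg B_i\le i$.

> **Algorithm 1: Adaptive Online Prediction with Forgetting (`AOPF`)**
>
> For $k=1,2,\dots$:
> 1. Set $p=\lceil\log^2(k+1)\rceil$ and $\eta_k=\log^{-3/2}(k+1)$.
> 2. Compute an anchor $\bar y_k$ from (7) with $\Pi_p=I$.
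> 3. For $i\le\log k$, compute (7) with $\Pi^{B_i,\gamma_i}$ and project it onto the unit ball centered at $\bar y_k$. Call the result $\tilde y_k^{(i)}$. For $i>\log k$, set $\tilde y^{(i)}_k=\bar y_k$.
> 4. Predict the average of the $\tilde y_k^{(i)}$ with weights proportional to $2^{-i}\exp\big(-\eta_k\sum_{t<k}\|y_t-\tilde y_t^{(i)}\|^2\big)$.
> 5. Observe $y_k$.

The experts with $i>\log k$ have identical histories and can be merged. The sums in (7) are updated recursively and recomputed only when $p$ grows. Thus $N$ steps take $N\operatorname{poly}(m,\log N)$ arithmetic operations.

## 4 Exact Regret and Optimality

### 4.1 Main Results

Our main theorem identifies the optimal regret and the optimal forgetting factor.

**Theorem 1 (Capacity law).** *Fix $K$, $M\ge2$, $\bar R\succ0$ and $\varepsilon,\delta\in(0,1)$, and put $\tau=\tau(K)$. There is $N_0$, depending only on these quantities, such that the following hold.*

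**(a)** *On every system in $\mathcal S(K,M,\bar R)$, with probability at least $1-\delta$, `AOPF` satisfies*
$$\mathcal R_N\le(\alpha(\tau)+\varepsilon)\log^2N\qquad\text{for all }N\ge N_0 .$$

**(b)** *For every predictor, possibly randomized, and every $N\ge N_0$, there is a stable system in $\mathcal S(K,M,\bar R)$ with $O(\log N)$ states on which, with probability at least $1-\delta$,*
$$\mathcal R_N\ge(\alpha(\tau)-\varepsilon)\log^2N .$$

*The same constant governs fixed profiles on individual systems.*

**(c)** *For each $\gamma\in(\tau,1)$ there is $B$ such that, on every system with filter poles in $K$, the profile $\Pi^{B,\gamma}$ has $\mathcal R_N=\alpha(\gamma)\log^2N+O(\log N)$ almost surely.*

**(d)** *Suppose a forgetting profile has $\mathcal R_N\le N^{o(1)}$ almost surely whenever the Kalman filter is $I_m$ times a scalar filter with at most two poles, all in $K$. Then on every system,*
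$$\liminf_{N\to\infty}\mathcal R_N/\log^2N\ge\alpha(\tau)\qquad\text{almost surely.}$$

Part (d) shows that no fixed profile can lower the order $\log^2N$ once it must handle a pole set of positive capacity, such as any interval. Adaptation does lower it. A finite set has capacity zero, and `AOPF` has regret $o(\log^2N)$ on every fixed system (Appendix D.2).

The main tool is a formula valid for all profiles. Define

$$\Lambda_N=\log\det(I+N\Pi),$$

$$J_N=\min_\Theta\big\{N\|G-\Theta W\|_F^2+\|\Theta\|_F^2\big\}=\operatorname{tr}\,G(\Pi+I/N)^{-1}G^{\mathsf T},$$

$$J_N^*=\min_\Theta\Big\{\log N\sum_{t\le N}\mathbb E\|(G-\Theta W)Z_t\|^2+\|\Theta\|_F^2\Big\}.$$

All three are deterministic. The first measures the size of the profile, and the other two measure its mismatch with the filter.

**Theorem 2 (Regret of a profile).** *Let the system and the profile be $(M,\theta)$-regular, and let $\delta\in(0,1)$. There are $c_1,c_2>0$, depending only on $(m,M,\theta,\delta)$, such that with probability at least $1-\delta$ the predictor (6) satisfies, for all $N\ge2$,*

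$$c_1J_N-c_2\log N\ \le\ \mathcal R_N-\operatorname{tr}(\bar R)\,\Lambda_N\ \le\ c_2\,(J_N^*+\log N).$$

We apply this to `OPF` as it is defined in [1]. That algorithm works in doubling epochs starting at times $T_l$, uses the window $p=\lceil\beta\log T_l\rceil$, and omits the first $p$ samples from the regression.

**Theorem 3 (Exact regret of `OPF`).** *Fix a system, $\lambda>0$ and $\gamma\in(0,1]$. For every sufficiently large $\beta$, the following hold almost surely.*

**(i)** *If $\gamma<1$ and $\sup_j\gamma^{-j}\|G_j\|<\infty$, then*
$$\mathcal R_N=\frac{m\operatorname{tr}\bar R}{4\log(1/\gamma)}\log^2N+O(\log N).$$
*This covers $\rho<\gamma<1$, and also $\gamma=\rho$ when $F$ is diagonalizable.*

**(ii)** *If $\gamma<\rho$, then $\mathcal R_N=N^{1-\log\rho/\log\gamma+o(1)}$.*

**(iii)** *If $\gamma=1$, which is the algorithm of [6], then $\mathcal R_N\ge\frac12\beta\,m\operatorname{tr}(\bar R)\log^2N-O(\log N)$.*

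For such windows, forgetting as in (i) divides the leading constant by at least $2\beta\log(1/\gamma)$. The Jordan structure of $A$ does not enter the constant in (i). Part (ii) shows that the regret stays sublinear for every $\gamma>0$, whereas [1] guarantees this only within a margin below $\rho$.

### 4.2 Proof Sketches

**Step 1: An identity for the regret.** Let $h_k$ be the leverage of the new feature $\phi_k$. The regret equals $\sum_k\frac{h_k}{1+h_k}\|y_k-\tilde y_k\|^2$ plus the penalized excess loss of the best fit in hindsight. Using this identity avoids the product of a regression factor and an accumulation factor, which costs one logarithm in [1].

**Step 2: Unit-circle modes cost $O(\log N)$.** Jensen's formula gives a polynomial of bounded degree that removes the growth of $y$, whatever the state dimension. We turn it into a narrow notch filter to show that $h_k$ decays polynomially. The same polynomial gives $\sum_kh_k=\Lambda_N+O(\log N)$. Theorem 2 follows.

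**Step 3: Capacity bounds the profile from both sides.** A Blaschke product that is small on $K$ gives a small profile that fits every filter with poles in $K$. Conversely, no product of degree $j$ has norm below $\tau^j$ on $K$. Hence the sequences $(1,a,a^2,\dots)$, $a\in K$, span a large volume. A fixed profile must cover this volume, which gives (d). An arbitrary predictor must learn a random combination of these sequences, which gives (b).

**Remark 1.** In [1], the regression factor is bounded by applying the Hanson–Wright inequality to a quadratic form whose matrix depends on the innovations. That inequality requires a matrix independent of them. We do not use this step, and Lemma 2(c) proves a bound of the same order by another argument. $\square$

## 5 Examples

**Discs.** For $K=\{|a|\le\rho\}$, the product $B=z$ in (4) and the uniform measure on the boundary in (5) give $\tau=\rho$. The estimate behind Theorem 3(i) is uniform over the class (Appendix E). So the profile of Qian and Zheng with $\gamma=\rho$ is minimax optimal among all predictors, including the constant, when only the pole radius is known.

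**Real poles.** For $K=[0,\rho]$, the number $\log(1/\tau)$ is the classical modulus of the Grötzsch ring:

$$\log\frac1\tau=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\rho^2})}{\mathbf K(\rho)}\sim\frac{\pi^2}{2\log(8/(1-\rho))}\qquad(\rho\to1),$$

where $\mathbf K$ is the complete elliptic integral of the first kind. The optimal constant grows like $\log\frac1{1-\rho}$, while that of `OPF` grows like $\frac1{1-\rho}$. At $\rho=0.99$ we have $\tau\approx0.48$, and the optimal leading constant is about $73$ times smaller than that of the best-tuned `OPF`.

## 6 Conclusion

We determined the dimension-free minimax regret of learning the Kalman filter, with its exact constant, for every compact set of filter poles. The constant is set by hyperbolic capacity. Adaptive forgetting attains it without knowing the set, and no fixed profile improves on it even for two-pole filters.

We have not tracked the dependence of the remainders on $\delta$ or on the distance from $K$ to the unit circle, and we have not optimized the window constant. Pole sets that touch the circle, and exact constants for short windows, remain to be studied.

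# Appendix

- Appendix A collects standard concentration bounds.
- Appendix B proves the required properties of linear stochastic systems.
- Appendices C, D and E prove Theorems 2, 1 and 3, respectively.

**Notation.** In Appendices A–C the system and the profile are $(M,\theta)$-regular. The constants in $\lesssim$ and $O(\cdot)$, and the small constant $c\in(0,1]$, depend only on $(m,M,\theta,\delta)$. Exponents in $k^{O(1)}$ do not depend on $\delta$. Each proof splits $\delta$ among the events it uses. Almost sure statements follow by letting $\delta\to0$, and their constants may be random. We write $E_p$ for the projection onto the first $p$ blocks and $G(z)=\sum_jG_jz^j$.

## A Background on Concentration

Let $u_k$ (vectors) and $\ell_k\in[0,1]$ be determined before $y_k$ is observed. Each statement below holds with probability at least $1-\delta$.

**(F1)** For all $N$, $\ 2\big|\sum_{k\le N}e_k^{\mathsf T}u_k\big|\le\frac12\sum_{k\le N}\|u_k\|^2+4M\log(2/\delta)$.

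**(F2)** For all $N$, $\ \big|\sum_{k\le N}\ell_k(\|e_k\|^2-\operatorname{tr}\bar R)\big|\lesssim1+\sum_{k\le N}\ell_k^2$.

**(F3)** A given centered Gaussian vector $\xi$ satisfies $\|\xi\|^2\le4\log(2/\delta)\,\mathbb E\|\xi\|^2$.

**(F4)** For given $k$ and $\lambda>0$, with $\Gamma=\sum_{t\le k}u_tu_t^{\mathsf T}$,

$$\Big\|\sum_{t\le k}e_tu_t^{\mathsf T}(\lambda I+\Gamma)^{-1/2}\Big\|_F^2\le mM\big[\log\det(I+\Gamma/\lambda)+2\log(m/\delta)\big].$$

The first two follow from Ville's inequality for the usual exponential supermartingales. For (F2), use $\log\mathbb Ee^{t(\|e_k\|^2-\operatorname{tr}\bar R)}\le2mM^2t^2$ when $|t|\le1/(4M)$. Fact (F3) follows from $\mathbb E\exp(\|\xi\|^2/(4\mathbb E\|\xi\|^2))\le\sqrt2$. Fact (F4) is [22, Theorem 1] applied to each coordinate of $e_t$.

## B Linear Stochastic Systems

### B.1 Removing growth with a polynomial of bounded degree

By (2), $y=H(z)e$ with $H=(I-zG(z))^{-1}$.

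**Lemma 1.** *There is $\nu\ge1$, depending only on $(m,M,\theta)$, and a real polynomial $\chi(z)=\prod_{i=1}^\nu(1-\lambda_iz)$ with $|\lambda_i|\le1$, such that $\chi H$ is analytic and $\|\chi H\|\lesssim1$ on the closed unit disc.*

*Proof.* Fix $1<r_1<r_2<1/\theta$ and let $D(z)=\det(I-zG(z))$. Then $D(0)=1$ and $|D|\lesssim1$ on $|z|\le r_2$. On the unit disc $D=\det(I-zA)/\det(I-zF)$, so $D$ has no zero with $|z|<1$.

By Jensen's formula, $D$ has a bounded number of zeros in $|z|\le r_1$. Let the $\lambda_i$ be their reciprocals, with multiplicity, padded with zeros. On $|z|=r_2$, each nontrivial factor of $\chi$ has modulus at least $r_2/r_1-1$. Hence $u=D/\chi$ satisfies $|u|\le M_1\lesssim1$ on $|z|\le r_2$.

The function $\log(M_1/|u|)$ is nonnegative and harmonic on $|z|<r_1$, and it equals $\log M_1$ at $0$. Harnack's inequality gives $|u|\gtrsim1$ on $|z|\le1$. Finally, $\chi H=\operatorname{adj}(I-zG)/u$. $\square$

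Put $s=\chi(z)y=(\chi H)e$. Each $s_k$ is centered Gaussian with $\mathbb E\|s_k\|^2\lesssim1$, and $\sum_{t\le k}\|s_t\|^2\lesssim\sum_{t\le k}\|e_t\|^2$. The coefficients of $1/\chi$ are dominated by those of $(1-z)^{-\nu}$. Therefore $\|y_k\|\le k^\nu\max_{t\le k}\|s_t\|$ and $\mathbb E\|y_k\|^2\lesssim k^{2\nu}$.

### B.2 The Gram matrix

Write $S_{k,p}=\sum_{t\le k}e_tZ_{t,p}^{\mathsf T}$.

**Lemma 2.** *There is $k_0\lesssim1$ such that the following hold with probability at least $1-\delta$. For all $k$,*

$$\|e_k\|^2+\|s_k\|^2\lesssim\log(k+1),\qquad\sum_{t\le k}\|s_t\|^2\lesssim k,\qquad\|Z_{k+1}\|\lesssim k^{\nu+1}. \tag{9}$$

*For all $k\ge k_0$ and $p\le k^{1/4}$:*

- *(a) $\Gamma_{k,p}\succeq ckI$;*
- *(b) $\log\det(I+\Gamma_{k,p}/k)\lesssim p+\log k$;*
- *(c) $\|S_{k,p}\Gamma_{k,p}^{-1/2}\|_F^2\lesssim p+\log k$;*
- *(d) $Z_{k+1,p}^{\mathsf T}\Gamma_{k,p}^{-1}Z_{k+1,p}\le k^{-c}$.*

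*Proof.* The bounds (9) follow from (F3) with a union bound, and from (F2) with $\ell_k=1$.

(a) It suffices to take $p=\lfloor k^{1/4}\rfloor$. Write $[Z_{1,p},\dots,Z_{k,p}]=X+V$, where $X$ is built from the $Cx_t$ and $V$ from the $v_t$. These matrices are independent. Let the columns of $U$ be an orthonormal basis of the row space of $X$. Then

$$\Gamma_{k,p}\succeq(X+V)(I-UU^{\mathsf T})(X+V)^{\mathsf T}=VV^{\mathsf T}-(VU)(VU)^{\mathsf T}.$$

Given $X$, the matrix $VU$ has at most $(mp)^2$ entries, each centered Gaussian with variance at most $M$. Thus $\|VU\|^2\lesssim p^2\log k$ with probability $1-O(k^{-2})$.

Next, $\mathbb EVV^{\mathsf T}\succeq(k-p)M^{-1}I$. Each entry of $VV^{\mathsf T}$ is a quadratic form in independent standard Gaussians, with a deterministic matrix of Frobenius norm $O(\sqrt k)$. The Hanson–Wright inequality and a union bound give $\|VV^{\mathsf T}-\mathbb EVV^{\mathsf T}\|\lesssim p\sqrt k\log k$ with probability $1-O(k^{-2})$. Both errors are $o(k)$, and the failure probabilities are summable.

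(b) Let $T$ be the unit triangular matrix that replaces the block $y_{t-j}$ of $Z_{t,p}$ by $s_{t-j}$ for each $j\le p-\nu$ and leaves the other blocks unchanged. Then

$$\det(I+\Gamma_{k,p}/k)=\det(TT^{\mathsf T}+T\Gamma_{k,p}T^{\mathsf T}/k).$$

By (9), all diagonal entries of the last matrix are $O(1)$, except for at most $m\nu$ entries that are $\lesssim k^{O(1)}$. Hadamard's inequality gives (b).

(c) We choose a regularizer of the size of the excitation, as in [23]. Apply (F4) with $\lambda=k$ and failure probability proportional to $\delta k^{-3}$ for each pair $(k,p)$. By (a), $kI+\Gamma_{k,p}\preceq(1+1/c)\Gamma_{k,p}$. Now use (b).

(d) In [6], the minimal polynomial of $A$ is used to express a sample through earlier ones. We use a notch filter with small coefficients. For $\epsilon\in(0,1)$, let

$$q(z)=\frac{\chi(z)}{\chi((1-\epsilon)z)}=1-\sum_{i\ge1}q_iz^i .$$

For $|\zeta|\le1$ we have $|1-\zeta|/|1-(1-\epsilon)\zeta|\le2/(2-\epsilon)$. Parseval's identity then gives

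$$\sum_iq_i^2\le\big(2/(2-\epsilon)\big)^{2\nu}-1\lesssim\epsilon .$$

The signal $u=q(z)y=s/\chi((1-\epsilon)z)$ satisfies $\|u_t\|\le\epsilon^{-\nu}\max_{j\le t}\|s_j\|$, and

$$Z_{k+1,p}=\sum_{i=1}^kq_iZ_{k+1-i,p}+[u_k^{\mathsf T},\dots,u_{k-p+1}^{\mathsf T}]^{\mathsf T}.$$

The matrix $\Gamma_{k,p}^{-1/2}[Z_{1,p},\dots,Z_{k,p}]$ has norm one. With (a) and (9), this yields

$$\|\Gamma_{k,p}^{-1/2}Z_{k+1,p}\|^2\lesssim\epsilon+\epsilon^{-2\nu}k^{-3/4}\log k .$$

Take $\epsilon=k^{-1/(4\nu)}$ and enlarge $k_0$. $\square$

### B.3 Small stable filters are Kalman filters

**Lemma 3.** *For each $\bar R\succ0$ there is $\epsilon_0>0$ with the following property. Let $(G_j)$ be the Markov parameters of a real stable filter of order $n_0$ with $\sum_j\|G_j\|\le\epsilon_0$. Then some stable system (1), with $m(n_0+1)$ states, $Q\succ0$ and $R=\bar R/2$, has Kalman filter $G$ and innovation covariance $\bar R$.*

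*Proof.* For small $\epsilon_0$, the function $H=(I-zG)^{-1}$ and its inverse are analytic on the closed disc, and $H\bar RH^*\succ\bar R/2$ on the circle. Write $H=H_1/b$. Here $H_1$ is a matrix polynomial, $b(z)=1+\sum_ib_iz^i$ is a scalar polynomial with no zero in the closed disc, and both have degree at most $n_0$.

For small $\epsilon>0$, the matrix Fejér–Riesz theorem gives a real polynomial $U(z)=\sum_{i=0}^{n_0}U_iz^i$ such that

$$H_1\bar RH_1^*-|b|^2\bar R/2=UU^*+(n_0+1)\epsilon I\qquad\text{on }|z|=1 .$$

Consider the stable system

$$x^{(i)}_{k+1}=-b_{i+1}x^{(0)}_k+x_k^{(i+1)}+w_k^{(i)}\quad(0\le i\le n_0),\qquad y_k=x_k^{(0)}+v_k,$$

where $b_{n_0+1}=0$, $x^{(n_0+1)}=0$, $Q=[U_iU_j^{\mathsf T}]_{i,j}+\epsilon I$ and $R=\bar R/2$. Since $b(z)x^{(0)}=\sum_iz^{i+1}w^{(i)}$, its output spectral density is $H\bar RH^*$. The steady-state Kalman filter yields the canonical spectral factorization, which is unique [2]. So its parameters are $G$ and $\bar R$. $\square$

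## C Proof of Theorem 2

### C.1 The regret identity and truncation

Define

$$V_k=I+\sum_{t\le k}\phi_t\phi_t^{\mathsf T},\qquad h_k=\phi_k^{\mathsf T}V_{k-1}^{-1}\phi_k,\qquad\ell_k=\frac{h_k}{1+h_k},$$

$$\Delta_k=\hat y_k-\tilde y_k,\qquad\mathcal L_N=\sum_{k\le N}\|\Delta_k\|^2,$$

$$\Phi_N=\min_\Theta\Big\{\sum_{t\le N}\|e_t+(G-\Theta W)Z_t\|^2+\|\Theta\|_F^2\Big\}-\sum_{t\le N}\|e_t\|^2 .$$

Let $\Omega_k=[Z_s^{\mathsf T}\Pi Z_t]_{s,t\le k}$, $\omega_k=(Z_s^{\mathsf T}\Pi Z_k)_{s<k}$ and $Y_k=[y_1,\dots,y_k]$. The dual form of ridge regression is

$$\begin{aligned}\tilde y_k&=Y_{k-1}(I+\Omega_{k-1})^{-1}\omega_k,\\ h_k&=Z_k^{\mathsf T}\Pi Z_k-\omega_k^{\mathsf T}(I+\Omega_{k-1})^{-1}\omega_k,\\ \Phi_k&=\operatorname{tr}Y_k(I+\Omega_k)^{-1}Y_k^{\mathsf T}-\textstyle\sum_{t\le k}\|e_t\|^2 .\end{aligned} \tag{10}$$

The Schur complement of $I+\Omega_{k-1}$ in $I+\Omega_k$ is $1+h_k$. By block inversion, the trace in (10) increases by $\|y_k-\tilde y_k\|^2/(1+h_k)$ at step $k$. This is the identity of [24], and it gives

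$$\mathcal R_N=\sum_{k\le N}\ell_k\|e_k+\Delta_k\|^2+\Phi_N,\qquad\sum_{k\le N}\log(1+h_k)=\log\det(I+\Omega_N). \tag{11}$$

For any predictor, $\mathcal R_N=\mathcal L_N+2\sum_ke_k^{\mathsf T}\Delta_k$. So (F1) gives

$$\mathcal L_N\le2\mathcal R_N+O(1). \tag{12}$$

**Lemma 4.** *There is $\beta_0$, depending only on $(m,M,\theta)$, with the following property on the event (9). Let $p\ge\beta_0\log k$. Replacing $\Pi$ by $E_p\Pi E_p$ changes each of*

$$\|y_k-\tilde y_k\|^2,\quad h_k,\quad\log\det(I+\Omega_k),\quad\Phi_k,\quad\Lambda_k,\quad J_k$$

*by $O(k^{-2})$. Replacing $G$ by $GE_p$ in the definitions of $\Phi_k$ and $J_k$ does the same. The biases $b_t=G(I-E_p)Z_t$ satisfy $\sum_{t\le k}\|b_t\|\lesssim k^{-2}$.*

*Proof.* Positivity gives $\|\Pi_{ij}\|\le M\theta^{i+j}$. So $\Pi-E_p\Pi E_p$ has trace norm $O(\theta^p)$, and also $\|G-GE_p\|_F\lesssim\theta^p$. Replacing $G$ in $\Phi_k$ replaces the columns $y_t$ of $Y_k$ by $y_t-b_t$.

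By (9), all data have norm $\lesssim k^{O(1)}$. The inverses in (10) have norm at most one, and the inverse in $J_k$ has norm at most $k$. The function $\log\det(I+\cdot)$ is $1$-Lipschitz in trace norm on positive operators. With the resolvent identity, each change is therefore $\lesssim k^{O(1)}\theta^p$. Choose $\beta_0$ accordingly. $\square$

We also use the following inequality. For $\Gamma\succ0$ and any $W_p$,

$$W_p^{\mathsf T}(I+W_p\Gamma W_p^{\mathsf T})^{-1}W_p\preceq\Gamma^{-1}. \tag{13}$$

It is the bound $X^{\mathsf T}(I+XX^{\mathsf T})^{-1}X\preceq I$ with $X=W_p\Gamma^{1/2}$.

We now work on the event of Lemma 2. Over a bounded initial period all quantities are $O(1)$ by (9) and (10), so we may assume that $N$ is large. Put $p=\lceil\beta_0\log N\rceil$ and $\Gamma=\Gamma_{N,p}$.

### C.2 The accumulation term

Lemma 4, inequality (13) and Lemma 2(d) give

$$h_k\lesssim k^{-c}. \tag{14}$$

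By Lemma 4, $\log\det(I+\Omega_N)=\log\det(I+\Pi_p\Gamma)+O(1)$. Lemma 2(a) gives

$$\det(I+\Pi_p\Gamma)\ge c^{mp}\det(I+N\Pi_p).$$

For the reverse bound, let $U=I+\Gamma/N$. Then $\Gamma\preceq NU$ and $U^{-1}\preceq I$, so

$$\det(I+\Pi_p\Gamma)\le\det(I+N\Pi_pU)=\det U\,\det(U^{-1}+N\Pi_p)\le\det U\,\det(I+N\Pi_p).$$

Lemma 2(b) gives $\log\det U\lesssim\log N$. Hence

$$\sum_{k\le N}\log(1+h_k)=\Lambda_N+O(\log N),\qquad\Lambda_N\lesssim\log^2N .$$

Together with (14), this shows $\sum_{k\le N}h_k\lesssim\log^2N$. Summing over dyadic blocks then gives $\sum_kh_k^2\lesssim\sum_i2^{-ci}(i+1)^2\lesssim1$. Since $\ell_k\le\log(1+h_k)\le\ell_k+h_k^2$, fact (F2) yields

$$\sum_{k\le N}\ell_k\|e_k\|^2=\operatorname{tr}(\bar R)\Lambda_N+O(\log N). \tag{15}$$

### C.3 The hindsight term

Let $f$ denote the first $p$ blocks of $G-\Theta W$. By Lemma 4,

$$\Phi_N=\min_\Theta\big\{\|f\Gamma^{1/2}\|_F^2+2\operatorname{tr}(fS_{N,p}^{\mathsf T})+\|\Theta\|_F^2\big\}+O(1).$$

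The cross term is at least $-\frac12\|f\Gamma^{1/2}\|_F^2-2\|S_{N,p}\Gamma^{-1/2}\|_F^2$. Lemma 2(a), Lemma 2(c) and Lemma 4 now give

$$\Phi_N\ge\tfrac c2J_N-O(\log N). \tag{16}$$

For an upper bound, insert the deterministic minimizer of $J_N^*$ into the definition of $\Phi_N$, and put $u_t=(G-\Theta W)Z_t$. Apply (F1) to $(u_t)$ and (F3) to the Gaussian vector $(u_t)_{t\le N}$, each with failure probability proportional to $\delta N^{-2}$. Simultaneously for all $N$,

$$\Phi_N\le\tfrac32\sum_{t\le N}\|u_t\|^2+\|\Theta\|_F^2+O(\log N)\lesssim J_N^*+\log N. \tag{17}$$

### C.4 The whole regret

Fact (F1) with $u_k=\ell_k\Delta_k$ gives

$$-O(1)\le\sum_{k\le N}\ell_k\big(\|\Delta_k\|^2+2e_k^{\mathsf T}\Delta_k\big)\le\tfrac32\sum_{k\le N}\ell_k\|\Delta_k\|^2+O(1). \tag{18}$$

Inserting (15), (16) and (18) into (11) proves the lower bound.

By (14), $\ell_k\le1/6$ after a bounded time. Thus (11), (15), (17) and (18) give $\mathcal R_N\le\frac14\mathcal L_N+O(\log^2N+J_N^*)$. With (12), this implies $\mathcal L_N\lesssim\log^2N+J_N^*$. Since $J_N^*$ is nondecreasing, another dyadic sum gives

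$$\sum_{k\le N}\ell_k\|\Delta_k\|^2\lesssim\sum_{i\ge0}2^{-ci}\big((i+1)^2+J_N^*\big)\lesssim1+J_N^* .$$

Using this in (18) and returning to (11) proves the upper bound. $\blacksquare$

## D Proof of Theorem 1

Constants may now also depend on $K$, $\bar R$ and the chosen profile.

### D.1 All-pass profiles: part (c)

Let $\gamma\in(\tau,1)$. By (4), some Blaschke product $B_0$ has $\|B_0\|_K<\gamma^{\deg B_0}$. Since $K$ is symmetric, the real product $B(z)=B_0(z)\overline{B_0(\bar z)}$, of degree $d$, satisfies

$$\|B\|_K<\gamma^d. \tag{19}$$

The inequality is strict, so the zeros can be given rational real and imaginary parts.

*Regularity.* Choose $r>1$ such that $B$ is analytic on $|z|\le r$ and $\gamma^d\max_{|z|=r}|B|<1$. Cauchy's estimate gives

$$\|\Pi^{B,\gamma}_{jj}\|=\sum_{l,i}\gamma^{2dl}\,|(B^l\psi_i)_j|^2\lesssim r^{-2j}.$$

*Size.* The eigenvalues of the profile are $\gamma^{2dl}$, each with multiplicity $md$. Therefore

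$$\Lambda_N=md\sum_{l\ge0}\log(1+N\gamma^{2dl})=\frac{m\log^2N}{4\log(1/\gamma)}+O(\log N). \tag{20}$$

*Mismatch.* Expanding $G$ in the basis $\{B^l\psi_i\}$ gives $G=\Theta^*W$, with blocks

$$\Theta^*_{l,i}=\gamma^{-dl}\sum_j(B^l\psi_i)_jG_j=\gamma^{-dl}\,C_0B(F_0)^l\psi_i(F_0)L_0 .$$

Here $(F_0,L_0,C_0)$ is a minimal realization of the filter. By (19), $B(F_0)$ has spectral radius below $\gamma^d$, so $\|\Theta^*\|_F<\infty$. On $\mathcal S(K,M,\bar R)$, the expansion (3) gives the uniform bound

$$\|\Theta^*_{l,i}\|\le M\|\psi_i\|_K\,(\|B\|_K/\gamma^d)^l .$$

Thus $0\le J_N$ and $J_N^*\le\|\Theta^*\|_F^2=O(1)$. Theorem 2 and (20) prove (c), with constants uniform over the class.

### D.2 Adaptation: part (a)

Choose a rational $\gamma>\tau$ with $\alpha(\gamma)<\alpha(\tau)+\varepsilon/2$, and choose $B$ as above. This pair has a fixed index $i^*$ in the list.

We first bound individual predictions. Consider (7) with the window of Algorithm 1, for any $W$ such that $G=\Theta^*W$ with $\|\Theta^*\|_F\lesssim1$. This includes expert $i^*$ before projection. It also includes the anchor, for which $W=I$ and $\Theta^*=G$. With windowed features, $y_t=\Theta^*\phi_t+b_t+e_t$. The prediction minus $\hat y_k$ is therefore

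$$\Big[\sum_{t<k}(e_t+b_t)\phi_t^{\mathsf T}-\Theta^*\Big]V_{k-1}^{-1}\phi_k-b_k .$$

By (13), Lemma 2(c), Lemma 2(d) and Lemma 4, its norm is $O(k^{-c/2}\log k)$.

Hence there is a bounded time $k_1$ after which both predictions lie within $1/2$ of $\hat y_k$ and expert $i^*$ is active. The projection then leaves that expert unchanged. Every expert lies within $3/2$ of $\hat y_k$, so (9) gives $\|y_k-\tilde y_k^{(i)}\|^2\lesssim\log k$. Enlarge $k_1$ so that this loss is at most $1/(2\eta_k)$ for $k\ge k_1$.

The rest is the standard analysis of exponential weights [25]. Let $L_{k,i}$ be the cumulative loss of expert $i$, and put

$$\Psi_k(\eta)=-\eta^{-1}\log\sum_i2^{-i}e^{-\eta L_{k,i}} .$$

This is nonnegative and nonincreasing in $\eta$. The map $u\mapsto e^{-\eta\|y-u\|^2}$ is concave on the ball $\|y-u\|^2\le1/(2\eta)$. For $k\ge k_1$, Jensen's inequality therefore gives

$$\|y_k-\tilde y_k\|^2\le\Psi_k(\eta_k)-\Psi_{k-1}(\eta_k)\le\Psi_k(\eta_k)-\Psi_{k-1}(\eta_{k-1}).$$

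The earlier losses total $O(1)$. Summing, the loss of `AOPF` is at most $L_{N,i^*}+i^*\eta_N^{-1}\log2+O(1)$. By Lemma 4 and Section D.1,

$$\mathcal R_N\le\alpha(\gamma)\log^2N+O(\log^{3/2}N),$$

which proves (a).

The argument used only regularity and the bound on $\|\Theta^*\|_F$. It therefore applies to any fixed system, with $K$ a finite set containing its filter poles and with $\gamma$ arbitrarily small. Together with (12), this gives $\mathcal R_N=o(\log^2N)$ almost surely.

### D.3 A volume bound

If $\tau=0$, parts (b) and (d) follow from (12), using for (b) the system with $G=0$ from Lemma 3. Assume from now on that $\tau>0$. Write $X_a=[I_m,aI_m,a^2I_m,\dots]^{\mathsf T}$.

**Lemma 5.** *Let $K'$ be a compact subset of the disc with $\tau'=\tau(K')>0$. For every $d$ there are $a_1,\dots,a_d\in K'$ such that $X=[X_{a_1},\dots,X_{a_d}]$ satisfies*

$$\log\det X^*X\ge-md^2\log(1/\tau').$$

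*Proof.* By the Kronecker structure, it suffices to take $m=1$. We use greedy points of Leja type [26]. Let $B_j$ be the Blaschke product with zeros $a_1,\dots,a_j$, with $B_0=1$, and let $a_{j+1}$ maximize $|B_j|$ on $K'$. By (4), $|B_j(a_{j+1})|\ge(\tau')^j$.

The Taylor coefficients of $B_j$ define a linear functional of norm one on $\ell^2$ that sends $X_a$ to $B_j(a)$. It vanishes on $X_{a_1},\dots,X_{a_j}$. So $X_{a_{j+1}}$ is at distance at least $(\tau')^j$ from their span. The Gram determinant is the product of the squared distances, which is at least $(\tau')^{d(d-1)}$. $\square$

### D.4 Fixed profiles: part (d)

For $a\in K$ and a small fixed $\epsilon_1>0$, Lemma 3 realizes the filters $G_j=\epsilon_1\operatorname{Re}(a^j)I_m$ and $G_j=\epsilon_1\operatorname{Im}(a^j)I_m$. Their poles lie in $\{a,\bar a\}$. The hypothesis and Theorem 2 show that the deterministic quantity $J_N$ is at most $N^{o(1)}$ for both. Adding the two bounds gives

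$$j_N(a):=\operatorname{tr}X_a^*(\Pi+I/N)^{-1}X_a\le N^{o(1)}\qquad\text{for each }a\in K .$$

Fix $\epsilon\in(0,1)$. The compact sets

$$K_i=\{a\in K:\ j_N(a)\le iN^\epsilon\text{ for all }N\}$$

increase to $K$. Let $\mu$ be optimal in (5). The integrand there is nonnegative, so the normalized restriction of $\mu$ to $K_i$ shows

$$\log(1/\tau(K_i))\le\mu(K_i)^{-2}\log(1/\tau).$$

Hence $\tau_i:=\tau(K_i)\to\tau$.

Fix a large $i$. Apply Lemma 5 to $K_i$ with $d=\lfloor(1-\epsilon)\log N/(2\log(1/\tau_i))\rfloor$. Since $\operatorname{tr}X^*(\Pi+I/N)^{-1}X\le diN^\epsilon$, we have

$$I+N\Pi\succeq\frac{N^{1-\epsilon}}{di}\,XX^* .$$

Compare the $md$ largest eigenvalues, and note that the remaining eigenvalues of $I+N\Pi$ are at least one. This gives

$$\Lambda_N\ge md\log\frac{N^{1-\epsilon}}{di}-md^2\log\frac1{\tau_i}=\Big(\frac{m(1-\epsilon)^2}{4\log(1/\tau_i)}-o(1)\Big)\log^2N .$$

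On every system, Theorem 2 gives $\mathcal R_N\ge\operatorname{tr}(\bar R)\Lambda_N-O(\log N)$ almost surely. Letting $i\to\infty$ and then $\epsilon\to0$ proves (d).

### D.5 Arbitrary predictors: part (b)

We use a change of measure in the manner of Rissanen [27]. Rotate the outputs so that $\bar R=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. This preserves the class and the loss. The probability bounds below hold for each value of the predictor's random seed, so we treat the predictor as deterministic.

*The prior.* Take the points of Lemma 5 for $K$, with $d=\lfloor\log N/(2\log(1/\tau))\rfloor$. Put $\eta=\log^{-2}N$ and

$$G_j=\eta\operatorname{Re}\sum_{q=1}^d\Xi_q\,a_q^{\,j},$$

where the real and imaginary parts of all entries of the $m\times m$ matrices $\Xi_q$ are independent standard Gaussians. The rows $g_1,\dots,g_m$ of $G$ are independent centered Gaussian vectors with covariance

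$$\Sigma=\eta^2\operatorname{Re}(XX^*)\succeq\tfrac12\eta^2XX^* .$$

Let $\mathbb P_G$ be the law of $y_1,\dots,y_N$ under the recursion $y_k=GZ_k+e_k$.

Since $d=O(\log N)$, the sum $\eta\sum_q\|\Xi_q\|$ tends to zero in probability. By Lemma 3, with prior probability $1-o(1)$, the law $\mathbb P_G$ is the output law of a stable system in $\mathcal S(K,M,\bar R)$ with $O(\log N)$ states. Call such a $G$ *admissible*.

*An estimator.* With $p=\lceil\beta_0\log N\rceil$, let $\hat G=(\sum_{t\le N}y_tZ_{t,p}^{\mathsf T})\Gamma_{N,p}^{-1}$, padded with zeros. Set $\hat G=0$ if the matrix is singular. On the first $p$ blocks,

$$\hat G-G=\Big(S_{N,p}+\sum_tb_tZ_{t,p}^{\mathsf T}\Big)\Gamma_{N,p}^{-1}.$$

Put $r=N^{-1/2}\log N$. For admissible $G$ and large $N$, Lemmas 2 and 4 give $\|\hat G-G\|_F\le r$ with $\mathbb P_G$-probability at least $1-\delta/2$.

*Small balls.* For every $u\in\ell^2$, a Gaussian integral gives

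$$\mathbb P(\|g_i-u\|\le r)\le e^{1/2}\,\mathbb Ee^{-\|g_i-u\|^2/(2r^2)}\le e^{(1-\Lambda)/2},\qquad\Lambda:=\log\det(I+\Sigma/r^2). \tag{21}$$

By Lemma 5,

$$\Lambda\ge md\log\frac{\eta^2}{2r^2}-md^2\log\frac1\tau=\frac{m\log^2N}{4\log(1/\tau)}-O(\log N\log\log N).$$

*Change of measure.* Let $\mathcal R_N^{(i)}$ be the regret in coordinate $i$. Obtain a law $\mathbb Q^i_G$ from $\mathbb P_G$ by replacing the conditional mean of coordinate $i$ of each $y_k$ with coordinate $i$ of $\tilde y_k$. This law does not depend on $g_i$, and

$$\log\frac{d\mathbb P_G}{d\mathbb Q_G^i}=\frac{\mathcal R_N^{(i)}}{2\sigma_i^2}.$$

Put $t=\Lambda/2-\log N$, and let $\hat g_i$ be row $i$ of $\hat G$. Under the joint law of $G$ and the data,

$$\mathbb P\big(\mathcal R_N^{(i)}\le2\sigma_i^2t,\ \|\hat g_i-g_i\|\le r\big)\le e^t\,\mathbb E\big[\mathbb Q_G^i(\|\hat g_i-g_i\|\le r)\big]\le\frac{e^{1/2}}N .$$

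The last step integrates first over $g_i$ and uses (21).

Take a union bound over $i$. For large $N$, with joint probability at least $1-\delta$, the filter $G$ is admissible and

$$\mathcal R_N\ge2t\operatorname{tr}\bar R\ge\alpha(\tau)\log^2N-O(\log N\log\log N).$$

Some admissible $G$ therefore satisfies this bound with probability at least $1-\delta$. This proves (b). $\blacksquare$

## E Proof of Theorem 3

The system is now fixed, and all bounds hold almost surely. In Lemma 1, take $r_1$ so close to $1$ that all zeros of $\chi$ lie on the unit circle. The leading coefficient of $\chi$ is then $\pm1$. Take $\beta>\beta_0$.

In Sections E.1 and E.2 we keep the first $p$ samples in the regression. Section E.3 removes them.

### E.1 Effect of the forgetting factor: parts (i) and (ii)

By Lemma 4, it suffices to study the profile $\Pi=\lambda^{-1}\operatorname{diag}(\gamma^{2j})\otimes I_m$. As in (20), $\operatorname{tr}(\bar R)\Lambda_N=\alpha(\gamma)\log^2N+O(\log N)$.

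(i) Choose $\Theta$ with $\Theta W=GE_p$, where $p$ is a large multiple of $\log N$. Then $\|\Theta\|_F^2=\lambda\sum_{j<p}\gamma^{-2j}\|G_j\|_F^2\lesssim\log N$. The residual term in $J_N^*$ is $N^{O(1)}\gamma^{2p}\lesssim1$. So $J_N^*\lesssim\log N$, and Theorem 2 gives the claim. This estimate is uniform over $\mathcal S(K,M,\bar R)$ when $K$ is the disc of radius $\gamma$.

(ii) Let $p=\lceil\log N/(2\log(1/\gamma))\rceil$, so that $\gamma^{-2p}\asymp N$. Then

$$J_N=\sum_j\frac{\|G_j\|_F^2}{\gamma^{2j}/\lambda+1/N}\gtrsim N\sum_{j\ge p}\|G_j\|_F^2\gtrsim N\rho^{2p}\asymp N^{1-\log\rho/\log\gamma}.$$

For the second inequality, take a minimal realization of order $n_0$ with observability matrix $\mathcal O$ and controllability matrix $\mathcal C$. The Hankel matrix $[G_{p+i+j}]_{i,j<n_0}$ equals $\mathcal OF_0^p\mathcal C$, and its norm is $\gtrsim\|F_0^p\|\ge\rho^p$.

For the upper bound we cancel the growth of the truncation bias, an effect observed numerically in [1]. Fix $\rho_1\in(\rho,1)$ and $r\in(1,1/\rho_1)$. The tail $T(z)=\sum_{j\ge0}G_{p+j}z^j$ is $O(\rho_1^p)$ on $|z|\le r$. Taking successive divided differences at the zeros of $\chi$ gives

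$$T=T_0+\chi T_1,\qquad\deg T_0<\deg\chi .$$

By the maximum principle, both $T_0$ and $T_1$ are $O(\rho_1^p)$ on that disc.

Let $\Theta W$ be the filter $\sum_{j<p}G_jz^j+z^pT_0(z)$. Then $\|\Theta\|_F^2\lesssim(\rho_1/\gamma)^{2p}\lesssim N\rho_1^{2p}$. The residual is

$$(G-\Theta W)Z_t=\big(z^{p+1}T_1(\chi H)e\big)_t,$$

which has second moment $O(\rho_1^{2p})$. Thus $J_N^*\lesssim N\rho_1^{2p}\log N$. Apply Theorem 2 and let $\rho_1\downarrow\rho$.

### E.2 No forgetting: part (iii)

Let $p_l$ be the window in epoch $l$. Write $V(k,p)=I+\Gamma_{k,p}/\lambda$, and let $\Phi(k,p)$ be the hindsight term for $W=\lambda^{-1/2}E_p$. Apply (11) at both ends of each epoch and add the differences.

Since $\Phi(k,p)$ is nonincreasing in $p$, the hindsight terms sum to at least $\Phi(N,p)-O(1)$, where $p$ is the last window. This is at least $-O(\log N)$ by the argument for (16). Only $G$ needs truncation here, and that step of Lemma 4 does not use regularity of the profile.

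The bound (14) holds by (13) and Lemma 2(d). In epoch $l$ we have $\sum\log(1+h_k)\lesssim l^2$ by (9), so again $\sum_kh_k^2<\infty$. Fact (F2) and inequality (18) give

$$\mathcal R_N\ge\operatorname{tr}(\bar R)\sum_{k\le N}\log(1+h_k)-O(\log N).$$

Up to $O(1)$, the sum equals $\log\det V(N,p)$ minus the jumps of $\log\det V$ at the window changes. By Lemma 2(a),

$$\log\det V(N,p)\ge m\beta\log^2N-O(\log N).$$

Appending one coordinate at time $k$ multiplies the determinant by a Schur complement. This is the minimum of $u^{\mathsf T}Vu$ over vectors whose new coordinate equals $1$. Once the window exceeds $\deg\chi$, we may take for $u$ the coefficients of $\pm\chi$, placed so that $u^{\mathsf T}Z_t$ is a delayed coordinate of $\pm s$. By (9), the Schur complement is $O(k)$. Summation by parts then bounds the total of the jumps by

$$m\sum_l(p_l-p_{l-1})\big(\log T_l+O(1)\big)=\tfrac12m\beta\log^2N+O(\log N).$$

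Subtracting proves (iii).

### E.3 Omitting the first samples

Fix a large time $k$ and the current window $p=O(\log k)$. Let $\Theta_k$, $V_k$ and $W$ refer to the windowed regression with all samples.

Choose $\Theta^\circ$ with $y_t-\Theta^\circ\phi_t=s_t$. Its penalized loss is $O(k)$ by (9). Optimality of $\Theta_k$ gives $\sum_{t\le k}\|(\Theta_k-\Theta^\circ)\phi_t\|^2\lesssim k$. Lemma 2(a) then gives $\|\Theta_kW\|\lesssim1$.

Put $X_0=[\phi_1,\dots,\phi_p]$ and $V_k'=V_k-X_0X_0^{\mathsf T}$. By (9), (13) and Lemma 2(a),

$$\|Y_p-\Theta_kX_0\|\lesssim p^{O(1)},\qquad\|V_k^{-1/2}X_0\|^2\lesssim p^{O(1)}/k .$$

In particular $V_k'\succeq V_k/2$ for large $k$. The normal equations show that omitting the first $p$ samples changes the next prediction by

$$u_{k+1}=-(Y_p-\Theta_kX_0)X_0^{\mathsf T}(V_k')^{-1}\phi_{k+1}.$$

By (14), $\|u_{k+1}\|^2\lesssim p^{O(1)}k^{-1-c}$, which is summable. Fact (F1), the Cauchy–Schwarz inequality and (12) show that the regret changes by

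$$O\big(1+\sqrt{\mathcal L_N}\big)=O\big(1+|\mathcal R_N|^{1/2}\big).$$

The finite warm-up period contributes $O(1)$. Neither change affects (i), (ii) or (iii). $\blacksquare$
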